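\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sx}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{On the law of one price and the localization of inefficiency\\ in a model economy with sparse bundles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the model economy of De Martino and Marsili, in which $N=nP$ adaptive consumers choose daily among $S$ random bundles of goods from $P$ sellers, for bundles of any mean size $1\le d\le P/2$. We assume that the mean load $nd$ exceeds a large constant and that the consumers' threshold lies a fixed number of standard deviations from it. We prove that, as $P\to\infty$, the time-averaged loads display three phases. Below the mean-field critical point $n_c$ they are nearly Gaussian. Above it, all sellers but a fraction exponentially small in $nd$ receive exactly the same load, even when $d$ is bounded. Full efficiency sets in only at $n=\max\{n_c,\ \ln P/[(S-1-\ln S)d]\}$. In between, the inefficiency is localized and the choices of consumers already depend on the initial conditions.
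\end{abstract}

\noindent\textbf{Keywords:} Minority Game, market efficiency, load balancing, sparse random matrices

\section{Introduction}

When many agents with different needs compete for the same resources, each of them moves toward the resources that have proved less crowded. One would like to know whether this is enough to level the loads. In a market, where load determines price, this is the question of the law of one price. De Martino and Marsili \cite{DM} addressed it in an economy of $N$ consumers and $P$ sellers, related to the batch Minority Game \cite{HC} and to a model of traffic \cite{DMM}. They asked which load distributions can arise, and under what conditions. For two bundles per consumer, their dynamical mean-field theory predicts that the loads become uniform at $N/P=2.9638\ldots$, where ergodicity also breaks down. This is the critical point of the Minority Game \cite{CMZ}, whose mean-field theory is known for any number of strategies \cite{MCZ,SC}.

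The predicted point does not depend on the size of the bundles. Its derivation, however, requires every bundle to involve a finite fraction of all sellers. A buyer in a fish market visits a few stalls, and a driver uses a few streets. Much less is known about this situation. Diluted Minority Games have been studied by non-rigorous methods \cite{Galla,ZM}, but what is diluted there is the network of interactions among agents. Rigorous theories of load balancing on sparse graphs and hypergraphs \cite{Hajek,AS,DA} treat the case in which each option is a single resource. Perfect fractional matchings in random hypergraphs of fixed edge size are governed by a purely local obstruction \cite{Kriv}. On the mean-field side, the Lindeberg method shows that sparse and dense problems have nearly equal optimal costs \cite{KM}, but it cannot tell a small cost from a vanishing one. Universality theorems for exact feasibility \cite{OT,Tik} rely on moment conditions that fail for bundles of bounded or logarithmic size.

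Here we determine the time-averaged loads for mean bundle sizes $1\le d\le P/2$ and any fixed number $S\ge2$ of bundles. We assume that the mean load of a seller exceeds a large constant, and that the consumers' threshold lies a fixed number of standard deviations from it. Below the mean-field point $n_c$ the loads are nearly Gaussian. Above $n_c$ almost all sellers have \emph{exactly} the same load, and this remains true for bounded $d$. Nearly all the exceptions are sellers with too few potential customers, and such a seller typically attracts every one of them. These sellers disappear only at a second threshold, which we compute. For small bundles the single transition of \cite{DM} thus splits in two. In the setting of that paper it does so when $d$ falls below about $1.1\ln P$. The results concern the true long-time limit of the dynamics, taken before $P\to\infty$.

\section{Model definitions}

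Consumer $i\in\{1,\dots,N\}$ has $S\ge2$ bundles $q_{ig}\in\{0,1\}^P$. The entries $q_{ig}^\mu$ are independent and equal $1$ with probability $p$, which is denoted $1-q$ in \cite{DM}. The dynamics is
\begin{gather}
g_i(t)\in\arg\max_g U_{ig}(t),\qquad D(t)=\frac1N\sum_i q_{ig_i(t)},\nonumber\\
U_{ig}(t+1)-U_{ig}(t)=-\frac1P\sum_\mu q_{ig}^\mu\,[D^\mu(t)-k].\label{dyn}
\end{gather}
The initial utilities and the way ties are broken are arbitrary. The price set by seller $\mu$ increases with its \emph{load} $\ell^\mu(t)=ND^\mu(t)$. Exchanging zeros with ones and $k$ with $1-k$ leaves all utility differences unchanged, so we take $p\le1/2$. We write
\[
n=N/P,\qquad d=pP,\qquad \lambda=pN=nd,\qquad \sigma^2=Np(1-p).
\]
Thus $d$ is the mean size of a bundle, while $\lambda$ and $\sigma^2$ are the mean and variance of a load under random choices. The threshold is
\[
L=Nk=\lambda+\kappa\sigma
\]
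with $\kappa\in\mathbb R$ fixed. The case studied in \cite{DM} is $\kappa=0$. With $\avg{\cdots}$ denoting a time average, inefficiency is measured by
\[
H=\frac1P\sum_\mu\big(\avg{D^\mu}-k\big)^2 ,
\]
and the economy is \emph{efficient} if $H=0$.

A consumer is a \emph{customer} of $\mu$ if at least one of his or her bundles contains $\mu$. Let $\Gamma(T)$ be the set of customers of a set $T$ of sellers, and put
\[
Z_\mu=|\Gamma(\{\mu\})|,\qquad e_\mu=\sum_{i,g}q_{ig}^\mu\ \ge Z_\mu .
\]
A seller is \emph{starved} if $Z_\mu<L$. Its load can never reach $L$, so a single starved seller forces $H>0$. For small $p$ the variable $Z_\mu$ is nearly Poisson with mean $S\lambda$, and starvation has probability roughly $e^{-I\lambda}$, where
\[
I=S-1-\ln S .
\]

The parameters $N$ and $p$ may depend on $P$ in any way compatible with the stated assumptions. ``With high probability'' (whp) means with probability tending to one as $P\to\infty$.

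\section{Stationary state: the load distribution}

Let $\Sx$ be the simplex of probability vectors in $\mathbb R^S$. Choice frequencies $x\in\Sx^N$ produce the excess loads
\[
r(x)=\sum_{i,g}x_{ig}q_{ig}-L\one .
\]
Let $x^*$ minimize $\|r(x)\|_2$. The vector $r^*=r(x^*)$ is unique, and
\begin{equation}\label{kkt}
r^*\cdot\big(r(x)-r^*\big)\ge0\qquad\text{for all }x\in\Sx^N .
\end{equation}
Equivalently, each $x_i^*$ is supported on bundles that minimize $q_{ig}\cdot r^*$. The principle that learning minimizes $H$ is well known \cite{CMZ,DMM}. For (\ref{dyn}) it follows from Blackwell's argument \cite{Black}.

\begin{proposition}\label{conv}
For all bundles and initial conditions, $\avg{\ell}$ exists and equals $L\one+r^*$.
\end{proposition}

\begin{proof}
Put $r(t)=\ell(t)-L\one$ and $Y(t)=\sum_{s<t}r(s)$, so that $U_{ig}(t)=U_{ig}(0)-q_{ig}\cdot Y(t)/(NP)$. By the choice rule, $(r(t)-r^*)\cdot Y(t)$ is bounded above uniformly in $t$. By (\ref{kkt}), so is $(r(t)-r^*)\cdot(Y(t)-tr^*)$. Hence the increments of $\|Y(t)-tr^*\|_2^2$ are bounded above, and $Y(t)/t\to r^*$.
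\end{proof}

To describe $r^*$ we need the mean-field quantities. Let $\zeta$ be a standard Gaussian vector in $\mathbb R^S$, and let $X$ range over measurable functions of $\zeta$ with values in $\Sx$. Define
\begin{equation}\label{h}
h(n)=\min_X\Big\{\sqrt{\kappa^2+\E\|X\|_2^2}-\sqrt n\,\E[\zeta\cdot X]\Big\},\qquad
n_c=\inf_X\frac{\kappa^2+\E\|X\|_2^2}{(\E[\zeta\cdot X])_+^2}.
\end{equation}
Then $h>0$ for $n<n_c$ and $h<0$ for $n>n_c$. The square root is the Hilbert norm of $(\kappa,X)$, and no two such pairs are proportional. It is therefore strictly convex and the minimizer is unique. We denote by $\tau=\tau(n)$ the value of the square root at the minimizer.

Subtracting from $X$ the uniform vector gives
\[
(\E[\zeta\cdot X])^2\le(S-1)\big(\E\|X\|_2^2-1/S\big)\le (S-1)(1-1/S)\,\E\|X\|_2^2 ,
\]
so that
\begin{equation}\label{aspect}
n_c\ge S/(S-1)^2 .
\end{equation}

\begin{theorem}\label{main}
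Fix $S\ge2$, $\kappa\in\mathbb R$ and $0<\eps<1$. There are $\lambda_0,\theta>0$ such that, whenever $1\le d\le P/2$ and $\lambda\ge\lambda_0$, the following hold whp.
\begin{itemize}
\item[(a)] If $\eps\le n\le n_c-\eps$, then $\big|NH/[p(1-p)]-h^2\big|\le\eps$. The empirical distribution function of the numbers $(\avg{\ell^\mu}-L)/\sigma$ is uniformly within $\eps$ of that of a Gaussian with mean $-\kappa h/\tau$ and variance $h^2(1-\kappa^2/\tau^2)$.
\item[(b)] If $n\ge n_c+\eps$, then
\begin{equation}\label{law}
\avg{\ell^\mu}=\min\{L,Z_\mu\}
\end{equation}
for all but at most $Pe^{-(2-\eps)I\lambda}$ sellers.
\item[(c)] If $n\ge n_c+\eps$, there is a set of at least $\theta N$ consumers with the following property. However one selects one bundle for each of them, some initial condition makes them buy the selected bundles on every day.
\end{itemize}
Parts (a) and (b) hold for all initial conditions simultaneously.
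\end{theorem}

Notice that $\lambda$ need not diverge, and that $n$ need not stay bounded in (b) and (c). In (a), no value of the load is shared by more than $2\eps P$ sellers. In (b), the exponent is nearly twice that of starvation, so (\ref{law}) describes the starved sellers as well as the others. The next two sections prove the theorem.

\section{Mean-field solution and the inefficient phase}\label{mf}

In this section $n$ ranges over a compact subset of $(0,\infty)$, and all estimates are uniform on it. For later use we allow a slightly smaller simplex. For $0\le\delta<1$ let
\[
\Sx_\delta=(1-\delta)\Sx+\delta\,(1/S,\dots,1/S),
\]
and define $h_\delta$ as in (\ref{h}) with $\Sx_\delta$ in place of $\Sx$. With $a_{ig}^\mu=(q_{ig}^\mu-p)/\sigma$ we have
\[
z(x):=r(x)/\sigma=\sum_{i,g}x_{ig}a_{ig}-\kappa\one .
\]
Let $f(z)=z^2+\varphi(z)$, where $\varphi$ and its first three derivatives are bounded, and put
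\[
\mathcal E(f)=\min_{x\in\Sx_\delta^N}\frac1P\sum_\mu f(z^\mu(x)).
\]
Let $\mathcal E_G(f)$ be the same quantity for independent centered Gaussians $a_{ig}^\mu$ of variance $1/N$. We compare the two by the Lindeberg method, as in \cite{KM}.

\begin{lemma}\label{lind}
Given $f$ and $\eps'>0$, if $\lambda$ exceeds a suitable constant then $|\mathcal E(f)-\mathcal E_G(f)|\le\eps'$ whp.
\end{lemma}

\begin{proof}
Let $\mathcal X$ be the set of averages of $m$ vertices of $\Sx_\delta^N$, so that $|\mathcal X|\le S^{mN}$. Round a given $x$ to a point of $\mathcal X$ by sampling $m$ vertices with mean $x_i$, independently for each consumer. The rounded $z^\mu$ has mean $z^\mu(x)$ and variance at most $m^{-1}\sum_{i,g}(a_{ig}^\mu)^2$. In both models $P^{-1}\sum_{i,g,\mu}(a_{ig}^\mu)^2\to S$ in probability. Restricting the minimum to $\mathcal X$ therefore changes it whp by at most $S\|f''\|_\infty/m$. The restricted minimum is within $nm\ln S/\beta$ of
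\[
F=-\frac1{\beta P}\ln\sum_{x\in\mathcal X}e^{-\beta\sum_\mu f(z^\mu(x))}.
\]
Fix $m$, and then $\beta$, so that these errors are small.

Consider any array whose independent entries are each of Bernoulli or of Gaussian type. For $\sigma\ge1$ we have $\E|z^\mu(x)|^4\le C$ for every fixed $x$, also when one entry is set to zero. Write $[\cdots]$ for the Gibbs average, and $[\cdots]_\mu$ for the Gibbs average with seller $\mu$ removed. The latter measure is independent of the entries of that seller. Removing the seller changes $PF$ by at most $\|\varphi\|_\infty+[(z^\mu)^2]_\mu$, which has bounded second moment. The Efron--Stein inequality gives ${\rm Var}\,F\le C/P$.

It remains to compare expectations. The third derivative of $F$ with respect to an entry $a=a_{ig}^\mu$ is at most $CP^{-1}(1+[|z^\mu|^3])$ in absolute value. Since $|z|^3$ increases and $e^{-\beta z^2}$ decreases with $|z|$, Chebyshev's association inequality gives
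\[
[|z^\mu|^3]\le e^{2\beta\|\varphi\|_\infty}\,[|z^\mu|^3]_\mu .
\]
Expand $F$ to second order around $a=0$. The two types of entry have the same first two moments, so changing the type of $a$ changes $\E F$ only through the remainders. These are at most $CP^{-1}\E(|a|^3+|a|^6)\le C/(PN\sigma)$. Summing over the $PNS$ entries gives $C/\sigma$.
\end{proof}

For the Gaussian model we use Gordon's min-max theorem \cite{Gordon}, in the form given in \cite{TOH}. Let the matrix $G$ and the vectors $\omega,\zeta$ have independent standard Gaussian entries, let $\psi$ be continuous on a product of compact sets, and put
\begin{gather*}
\mathcal V=\min_x\max_w\{w\cdot Gx+\psi(x,w)\},\\
\mathcal V'=\min_x\max_w\{\|x\|_2\,\omega\cdot w-\|w\|_2\,\zeta\cdot x+\psi(x,w)\}.
\end{gather*}
Then $\Prob(\mathcal V<u)\le2\Prob(\mathcal V'\le u)$ for all $u$. If the sets are convex and $\psi$ is convex in $x$ and concave in $w$, then also $\Prob(\mathcal V>u)\le2\Prob(\mathcal V'\ge u)$.

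In our case $\omega\in\mathbb R^P$ and $\zeta=(\zeta_1,\dots,\zeta_N)\in\mathbb R^{NS}$. Set
\[
s_x=\frac{\|x\|_2}{\sqrt N},\qquad \tau_x=\sqrt{\kappa^2+s_x^2},\qquad w_x=s_x\omega-\kappa\one,\qquad
j(x)=\tau_x-\frac{\sqrt n}{N}\,\zeta\cdot x .
\]
Then $\|w_x\|_2/\sqrt P=\tau_x+o(1)$. Here and below $o(1)$ tends to zero in probability, uniformly in $x$. On the interval $\sqrt{\kappa^2+1/S}\le u\le\sqrt{\kappa^2+1}$, which contains $\tau_x$, define
\[
J(u)=\frac u2+\frac{\kappa^2}{2u}+\E\min_{x_1\in\Sx_\delta}\Big\{\frac{\|x_1\|_2^2}{2u}-\sqrt n\,\zeta_1\cdot x_1\Big\}.
\]
The minimum of $u/2+\tau_x^2/(2u)$ equals $\tau_x$ and is attained at $u=\tau_x$. This identity decouples the consumers. The law of large numbers, which is uniform in $u$, then gives
\begin{equation}\label{J}
\min J=h_\delta,\qquad \min_xj(x)=h_\delta+o(1),\qquad j(x)\ge J(\tau_x)-o(1).
\end{equation}
For $\delta=0$ the only minimizer of $J$ is $\tau$, by uniqueness in (\ref{h}).

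Now $\sqrt{\mathcal E_G(z^2)}=\min_x\max_{\|w\|_2\le1}w\cdot z(x)/\sqrt P$. This problem is convex, and the corresponding $\mathcal V'$ is $\min_x j(x)_++o(1)$. With Lemma \ref{lind} we find that, for any $\eps'>0$ and $\lambda$ large enough,
\begin{equation}\label{value}
\big|\mathcal E(z^2)-(h_\delta)_+^2\big|\le\eps'\qquad\text{whp}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}(a)]
Take $\delta=0$. By Proposition \ref{conv}, $NH/[p(1-p)]=\mathcal E(z^2)$, so the first claim is (\ref{value}).

For the second, let $f_\alpha=z^2+\alpha\varphi$. For all real $z$ and $w$,
\[
f_\alpha(z)\ge 2wz-w^2+\alpha\varphi(w)-\alpha^2\|\varphi'\|_\infty^2/4 .
\]
Sum this over sellers and maximize over $\|w\|_2\le2h\sqrt P$. This bounds $\mathcal E_G(f_\alpha)$ from below by a quantity of the form $\mathcal V$. In the corresponding $\mathcal V'$ choose $w=hw_x/\tau_x$. Using (\ref{J}) we obtain
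\[
\mathcal E_G(f_\alpha)\ge\min_u\big\{2hJ(u)-h^2+\alpha\bar\varphi(u)\big\}-C\alpha^2-o(1),
\]
where
\[
\bar\varphi(u)=\E\,\varphi\Big(\frac hu\big(\sqrt{u^2-\kappa^2}\,\omega^1-\kappa\big)\Big).
\]
Since $h>0$ and $\tau$ is the only minimizer of $J$, the minimum over $u$ is $h^2+\alpha\bar\varphi(\tau)+o(|\alpha|)$ as $\alpha\to0$. This is uniform in $n$ by continuity and compactness. On the other hand,
\[
\mathcal E(f_\alpha)\le\mathcal E(z^2)+\frac\alpha P\sum_\mu\varphi(z^\mu(x^*)).
\]
Take $\alpha$ small and of either sign, and apply Lemma \ref{lind} and (\ref{value}) with $\eps'=\alpha^2$. It follows that, for $\lambda$ large, $P^{-1}\sum_\mu\varphi(z^\mu(x^*))$ is whp as close to $\bar\varphi(\tau)$ as we wish. The limiting Gaussian has bounded parameters and a variance bounded away from zero. Finitely many smoothed indicators of half-lines therefore give the claim.
\end{proof}

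\section{The one-price phase: exact balance and localization}

From now on $n\ge n_c+\eps$. Eq.~(\ref{value}) only says that the excess loads are small. To show that most of them vanish, we prove that consumers push back against every pattern of price differences that avoids a few bad sellers.

For $y\in\mathbb R^P$ and a set $W$ of consumers, define
\[
\Phi_\delta(y)=\max_{x\in\Sx_\delta^N}y\cdot r(x),\qquad
V_W(y)=\sum_{i\in W}\Big(\max_gq_{ig}\cdot y-\min_gq_{ig}\cdot y\Big).
\]
We write $\Phi=\Phi_0$, and $V$ for $V_W$ when $W$ contains all consumers. Each $V_W$ is a seminorm. It bounds the change in $y\cdot r(x)$ caused by changing the choices of the consumers in $W$. The maximum of $S$ numbers exceeds their mean by at least $1/S$ times their range, and by at most their range. Hence
\begin{equation}\label{margin}
\frac\delta S\,V(y)\le\Phi(y)-\Phi_\delta(y)\le\delta V(y).
\end{equation}
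The appropriate measure of the size of $y$ is an interpolation norm, of the kind used for Rademacher sums in \cite{MS}:
\[
\|y\|_*=\min_{y=u+v}\big\{\lambda\|u\|_1+\sqrt{N\lambda}\,\|v\|_2\big\}.
\]
The minimizing $u$ and $v$ vanish wherever $y$ does.

Constants $c,C$ now depend only on $S,\kappa,\eps$, and $\lambda_0$ is chosen last. By (\ref{aspect}) we have $P\le SN$ and $d\le S\lambda$, and $d\ge1$ gives $n\le\lambda$. Passing to subsequences, we may assume that either $\lambda\to\infty$ or $(n,d)$ converges, and that either $p\to0$ or $p$ is bounded below.

We shall bound a few local counts $\Xi$ through their means. If $\E\Xi\le Pe^{-a\lambda}$ and $a'<a$, then $\Xi\le Pe^{-a'\lambda}$ whp. When $\lambda\to\infty$ this is Markov's inequality. When $(n,d)$ converges it is the law of large numbers for neighborhoods of bounded radius in a sparse random graph.

\subsection{Regular sellers}

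By Chernoff's bound we can fix $0<b<1/4$ such that, when $p\to0$,
\[
\pi:=\Prob\big(Z_\mu<(1+b)\lambda\big)\le e^{-(1-\eps/8)I\lambda}.
\]
We can also fix $K\ge2$ such that $\E[\Xi\,;\,\Xi>K\lambda]\le e^{-3I\lambda}$ for every binomial $\Xi$ of mean at most $S\lambda$. We assume $|L-\lambda|\le b\lambda/2$.

A seller is \emph{weak} if $Z_\mu<(1+b)\lambda$. It is \emph{heavy} if $e_\mu>K\lambda$ or if it lies in a bundle with more than $K\lambda$ sellers. It is \emph{regular} if it is neither weak nor heavy. A vector is regular if it is supported on regular sellers. If $p$ is bounded below, then $\lambda$ is of order $N$ and $\E Z_\mu\ge3\lambda/2$, so whp every seller is regular.

We use the following case of Theorem 2.1 of \cite{LLV}. Take a graph on $m$ vertices with independent edges of maximal probability $p$ and adjacency matrix $\mathsf Q$. With probability at least $1-1/m$, deleting the edges at any set of at most $10/p$ vertices leaves a matrix $\mathsf Q'$ with
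\[
\|\mathsf Q'-\E\mathsf Q\|\le C\big(\sqrt{mp}+\sqrt{d'}\big),
\]
where $d'$ is the largest remaining degree.

Apply this to the bipartite graph of sellers and bundles, deleting the edges at vertices of degree above $K\lambda$. The mean number of such vertices is at most $P(1+S\lambda)e^{-3I\lambda}$, so whp there are fewer than $10P/d=10/p$. For regular $y$ the deletion changes none of the products $q_{ig}\cdot y$. Thus $\sum_{i,g}(q_{ig}\cdot y-p\one\cdot y)^2\le C\lambda\|y\|_2^2$. By Cauchy--Schwarz and the degree bound, whp all regular $y$ and all $W$ satisfy
\begin{equation}\label{upper}
V_W(y)\le C_1\sqrt{|W|\lambda}\,\|y\|_2,\qquad V(y)\le K\lambda\|y\|_1,\qquad V(y)\le C_1\|y\|_* ,
\end{equation}
for a constant $C_1\ge K$.

Next we show that small sets of sellers share few customers.

\begin{lemma}\label{exp}
For every $\gamma>0$ there is $\eta(\gamma)>0$ such that, for $\lambda$ large enough, whp
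\[
\sum_{\mu\in T}e_\mu-|\Gamma(T)|\le\gamma\lambda|T|\qquad\text{whenever }|T|\le\eta(\gamma)/p .
\]
\end{lemma}

\begin{proof}
Let $|T|=j$ and $m=Sjp\le S\eta\le1/2$. The left side is $\sum_i(\Xi_i-1)_+$, where the $\Xi_i$ are independent binomials of mean $m$. We have
\[
\E\,m^{-(\Xi_i-1)_+}\le1+\sum_{l\ge2}m/l!\le e^m .
\]
Hence a given $T$ fails with probability at most $(e^Sm^\gamma)^{\lambda j}$. There are at most $(eP/j)^j\le(eS^2\lambda/m)^j$ sets of size $j$. For $\eta$ small and $\lambda$ large, the union bound is at most $\sum_{1\le j\le\eta/p}(Sjp)^{\gamma\lambda j/4}$. This tends to zero if $\lambda\to\infty$, and also if $p\to0$.
\end{proof}

Take $\gamma=b/8$ and $\eta_1=\eta(b/8)$. We claim that every regular $u$ with at most $\eta_1/p$ nonzero coordinates satisfies
\begin{equation}\label{sparse}
V(u)\ge\lambda\|u\|_1,\qquad \Phi(u)\ge\frac b4\,\lambda\|u\|_1 .
\end{equation}
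The argument follows \cite{BGIKS}. List the triples $(\mu,i,g)$ with $q_{ig}^\mu=1$ and $u^\mu\ne0$, seller by seller, in order of decreasing $|u^\mu|$. Give each the weight $|u^\mu|$, and call it repeated if its consumer has already appeared. By Lemma \ref{exp}, the first $j$ sellers account for at most $\gamma\lambda j$ repeated triples. Summation by parts bounds the total weight of the repeated triples by $\gamma\lambda\|u\|_1$.

Deleting these triples changes $V(u)$ and $\sum_i\max_gq_{ig}\cdot u$ by at most that weight. Afterwards each consumer has at most one triple, which contributes $|u^\mu|$ to the first quantity and $u^\mu_+$ to the second. Therefore
\[
V(u)\ge\sum_\mu e_\mu|u^\mu|-2\gamma\lambda\|u\|_1,\qquad
\Phi(u)\ge\sum_\mu\big(e_\mu u^\mu_+-Lu^\mu\big)-2\gamma\lambda\|u\|_1 .
\]
Since $e_\mu\ge(1+b)\lambda$ for regular sellers, (\ref{sparse}) follows.

\subsection{Sensitivity to price differences}

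The last inequality in (\ref{upper}) can be reversed. The proof adapts the distinction between compressible and incompressible vectors \cite{LPRT,RV} to the norm $\|\cdot\|_*$.

\begin{lemma}\label{lower}
There is $c_0>0$ such that whp $V(y)\ge c_0\|y\|_*$ for all regular $y$.
\end{lemma}

\begin{proof}
We may assume $\|y\|_*=1$. Recall that any set of unit vectors supported on a given set $R$ of sellers contains an $s$-net of size at most $(3/s)^{|R|}$, for $s\le1$.

\emph{Step 1: a few dominant coordinates.} Let $u$ consist of the $m=\lfloor\eta_1/p\rfloor$ coordinates of $y$ that are largest in absolute value (all of them if $m\ge P$), and let $v=y-u$. Suppose that
\begin{equation}\label{dom}
\lambda\|u\|_1\ge2C_1\sqrt{N\lambda}\,\|v\|_2 .
\end{equation}
If $y$ is regular, (\ref{upper}) and (\ref{sparse}) then give $V(y)\ge\lambda\|u\|_1/2\ge c$.

\emph{Step 2: small support.} Fix a deterministic unit vector $y$ that violates (\ref{dom}). Then
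\[
\sqrt{N\lambda}\,\|v\|_2\ge c,\qquad \|v\|_\infty\le C\sqrt p\,\|v\|_2 .
\]
The second bound follows from $\|v\|_\infty\le\|u\|_1/m$ if $m\ge1$, and from $p>\eta_1$ if $m=0$. The symmetric variable $\xi=(q_{i1}-q_{i2})\cdot v$ satisfies
\[
\E\xi^2\ge p\|v\|_2^2\ge c/N^2,\qquad
\E\xi^4\le3(\E\xi^2)^2+\|v\|_\infty^2\E\xi^2\le C(\E\xi^2)^2 .
\]
By the Paley--Zygmund inequality, $|\xi|\ge c/N$ with probability at least $c$. Adding the independent variable $(q_{i1}-q_{i2})\cdot u$ at most halves this probability. Consumers are independent, so $\Prob(V(y)\le c_1)\le e^{-c_1N}$ for some $c_1>0$.

For each $R$ with $|R|\le\rho N$, take a $c_1/(2C_1)$-net of the unit vectors supported on $R$ that violate (\ref{dom}). Since $P\le SN$, these nets have at most $(C/\rho)^{\rho N}\le e^{c_1N/2}$ points in all, if $\rho$ is a small constant. Whp $V>c_1$ at all these points. Given a regular $y$, we use the net of its own support, whose points are regular, together with (\ref{upper}). Combined with Step 1, this gives $V(y)\ge c_2\|y\|_*$ for all regular $y$ with at most $\rho N$ nonzero coordinates.

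\emph{Step 3: general support.} Let $w$ be what remains of $y$ after its $j=\lfloor\rho N\rfloor$ largest coordinates are removed. If $y$ is regular and $\|w\|_*\le c_3$, with $c_3$ small, then $V(y)\ge c_2(1-c_3)-C_1c_3\ge c_2/2$.

Now fix a deterministic unit vector $y$ with $\|w\|_*>c_3$. Averaging $|y^\mu|$ over the removed coordinates gives
\[
\|w\|_\infty\le\frac1{j\lambda}+\frac1{\sqrt{jN\lambda}}\le\frac C{N\sqrt\lambda}.
\]
The standard deviation of $q_{ig}\cdot w$ is at least $c/N$, because $\sqrt{N\lambda}\|w\|_2>c_3$. Conditioning on the removed coordinates of $q_{ig}$ and applying the Berry--Esseen theorem, we get
\[
\sup_a\Prob\big(|q_{ig}\cdot y-a|\le s/N\big)\le Cs\qquad\text{for all }s\ge\lambda^{-1/2}.
\]
Hence $\E\exp(-N|q_{ig}\cdot y-a|/s)\le Cs$ for these $s$. The event $V(y)\le s$ implies
\[
\sum_i\sum_{g\ge2}|q_{ig}\cdot y-q_{i1}\cdot y|\le(S-1)s .
\]
Given the bundles $q_{i1}$, the terms of this sum are independent. The exponential Markov inequality yields $\Prob(V(y)\le s)\le(Cs)^{(S-1)N}$.

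For every $R$, take an $s/(2C_1)$-net of the vectors of this kind supported on $R$. These nets have at most $(C/s)^P$ points in all. By (\ref{aspect}), $P\le(1-1/S)(S-1)N$. The union bound is thus at most $(Cs^{1/S})^{(S-1)N}$, which vanishes for a small constant $s$ and $\lambda_0\ge s^{-2}$. As in Step 2, we conclude that $V(y)\ge s/2$ for all the remaining regular unit vectors.
\end{proof}

\subsection{From approximate to exact balance}

We now combine the sharp but approximate estimate (\ref{value}) with the crude but uniform Lemma \ref{lower}. The large coordinates of $y$ are handled by their own customers, and the others by the mean-field solution. A separation of large dual coordinates from the rest also appears, for a different feasibility problem, in \cite{MW}.

\begin{proposition}\label{coerc}
There is $0<c_*\le1$ such that whp $\Phi(y)\ge c_*\|y\|_*$ for all regular $y$.
\end{proposition}

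\begin{proof}
Fix $0<\delta\le b/(4K)$ with $h_\delta(n_c+\eps)<0$. Then $h_\delta(n)<0$ for all $n\ge n_c+\eps$. For any $\eps'>0$ and $\lambda$ large enough, there is whp a point $x^0\in\Sx_\delta^N$ with
\[
\|r(x^0)\|_2\le\eps'\sqrt{N\lambda}.
\]
Indeed, uniform frequencies give $\|r\|_2^2\le(1+\kappa^2)P\lambda$ whp by Chebyshev's inequality. This suffices when $n\ge(1+\kappa^2)/\eps'^2$, and (\ref{value}) covers the remaining compact range.

Let $y=u+v$ with $u,v$ regular and $\lambda\|u\|_1+\sqrt{N\lambda}\|v\|_2=\|y\|_*=1$. Let $M\ge1/\eta_1$ be a large integer. One of the $M$ ranges
\[
M^j<N|u^\mu|\le M^{j+1},\qquad 0\le j<M,
\]
carries at most a fraction $1/M$ of $\|u\|_1$. Write $u=u_1+u_2+u_3$, where the three parts lie above, within and below that range, and put $v'=v+u_3$. Since $\|u_3\|_2^2\le M^j/(N\lambda)$, we have
\[
|{\rm supp}\,u_1|\le\frac1{pM^{j+1}},\qquad \lambda\|u_2\|_1\le\frac1M,\qquad \sqrt{N\lambda}\,\|v'\|_2\le2M^{j/2}.
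\]
The set $W=\Gamma({\rm supp}\,u_1)$ has at most $KN/M^{j+1}$ members. Let $x\in\Sx_\delta^N$ agree with $x^0$ outside $W$, and choose it on $W$ so as to maximize $u_1\cdot r(x)$. By (\ref{margin}), (\ref{upper}) and (\ref{sparse}),
\[
u_1\cdot r(x)=\Phi_\delta(u_1)\ge(b/4-\delta K)\lambda\|u_1\|_1\ge0 .
\]
Regular sellers have $|r^\mu(x)|\le K\lambda$, so $u_2\cdot r(x)\ge-K/M$. Finally,
\[
v'\cdot r(x)\ge v'\cdot r(x^0)-V_W(v')\ge-2M^{M/2}\eps'-2C_1\sqrt{K/M}.
\]
Choose $M$ large and then $\eps'$ small. Adding the three bounds gives $\Phi_\delta(y)\ge-\delta c_0/(2S)$. By (\ref{margin}) and Lemma \ref{lower}, $\Phi(y)\ge\delta c_0/(2S)$.
\end{proof}

\subsection{Localization and memory}

It remains to show that the irregular sellers do not disturb the others. We enclose them in a slightly larger set, by a closure procedure like the one used for sparse graphs in \cite{AK}.

Put $\gamma=c_*/10$, and fix $0<\theta<1/3$ so small that
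\[
C_1\sqrt{3\theta}\le c_*/2,\qquad (3eS\theta/\gamma)^\gamma\le e^{-3I}.
\]
Let $W_0$ consist of the first $\lceil2\theta N\rceil$ consumers. This set is needed only for part (c). Call two sellers neighbors if they share a customer. Let $A$ be the set of sellers $\mu$ for which at least one of the following holds:
\begin{itemize}
\item[(i)] $\mu$ is heavy;
\item[(ii)] among $\mu$ and its neighbors there are at least two weak sellers;
\item[(iii)] $\mu$ has more than $\gamma\lambda$ customers in $W_0$.
\end{itemize}
Conditions (i) and (iii) have probability at most $C\lambda e^{-3I\lambda}$. If $p$ is bounded below, then whp $A$ is empty and no seller is weak, so the sets $\bar A$ and $B$ defined below are empty. In estimating them we may thus assume $p\to0$.

The entries of different sellers are independent, and the customers of a seller form a uniformly random set given their number. Given the entries of $\mu$, each other seller is therefore a weak neighbor of $\mu$ independently, with probability at most $2\pi\lambda Z_\mu/N$. Hence (ii) has probability at most
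\[
\E(2\pi dZ_\mu)^2+4\pi^2d\lambda\le C\lambda^4\pi^2 .
\]
It follows that whp there are at most $Pe^{-I\lambda/2}$ weak sellers, and that
\begin{equation}\label{seed}
|A|+\sum_{\mu:\,e_\mu>K\lambda}e_\mu\le Pe^{-(2-\eps/2)I\lambda}.
\end{equation}

Starting from $T=A$, add to $T$ any seller with more than $2\gamma\lambda$ customers in $\Gamma(T)$, and repeat as long as possible. Call the final set $\bar A$. Each addition raises $\sum_{\mu\in T}e_\mu-|\Gamma(T)|$ by more than $2\gamma\lambda$. By (\ref{seed}), $2|A|\le\eta(\gamma)/p$. If $A$ is nonempty, $|A|$ additions would therefore contradict Lemma \ref{exp}. Thus $|\bar A|\le2|A|$, and (\ref{seed}) gives
\begin{equation}\label{exc}
|\bar A|+|\Gamma(\bar A)|\le Pe^{-(2-\eps)I\lambda}.
\end{equation}

Let $B$ be the union of $\bar A$ and the weak sellers, and let $W=\Gamma(B)\cup W_0$. For $\lambda_0$ large we have $|\Gamma(B)|\le\theta N/2$ and $|W|\le3\theta N$. A seller outside $B$ is regular. It has at most $2\gamma\lambda$ customers in $\Gamma(\bar A)$ and at most $\gamma\lambda$ in $W_0$. It also has at most one weak neighbor, with which it shares at most $2\gamma\lambda$ customers by Lemma \ref{exp}. In all, it has at most $5\gamma\lambda$ customers in $W$.

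Let $y$ vanish on $B$, and let $y=u+v$ be its optimal decomposition. Then
\[
V_W(y)\le5\gamma\lambda\|u\|_1+C_1\sqrt{3\theta N\lambda}\,\|v\|_2\le\frac{c_*}2\|y\|_* .
\]
Suppose that in $x\in\Sx^N$ every consumer outside $W$ uses only bundles that minimize $q_{ig}\cdot y$. Then, whatever the consumers in $W$ do, Proposition \ref{coerc} gives
\begin{equation}\label{restore}
y\cdot r(x)\le-\Phi(-y)+V_W(y)\le-\frac{c_*}2\|y\|_* .
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}(b)]
Let $y$ equal $r^*$ outside $B$ and zero on $B$. Consumers outside $W$ have $q_{ig}\cdot y=q_{ig}\cdot r^*$ for all $g$. By (\ref{kkt}), inequality (\ref{restore}) applies to $x^*$, and gives $\|y\|_2^2=y\cdot r^*\le0$. Hence $r^*$ vanishes outside $B$. Sellers outside $B$ are not starved, so they satisfy (\ref{law}).

Next let $\mu\notin\bar A$ be a weak seller with no customer in $\Gamma(\bar A)$. By (ii) it has no weak neighbor, so its customers visit no other seller of $B$. For each of them $q_{ig}\cdot r^*=q_{ig}^\mu r^{*\mu}$. If $r^{*\mu}<0$, they all use only bundles containing $\mu$, and the load is $Z_\mu<L$. If $r^{*\mu}=0$, the load is $L\le Z_\mu$. If $r^{*\mu}>0$, the load comes only from consumers all of whose bundles contain $\mu$. By Lemma \ref{exp} it is then at most $e_\mu-Z_\mu\le\gamma\lambda<L$, which is a contradiction. Thus $\mu$ satisfies (\ref{law}).

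The remaining sellers either belong to $\bar A$, or are weak sellers outside $\bar A$ with a customer in $\Gamma(\bar A)$. No two of the latter share a customer, so there are at most $|\Gamma(\bar A)|$ of them. Eq.~(\ref{exc}) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(c)]
The set $W_0\setminus\Gamma(B)$ has at least $\theta N$ members. Give their selected bundles initial utility $\Lambda$, and all other bundles initial utility zero. Let $y(t)$ equal $Y(t)$ outside $B$ and zero on $B$. Consumers outside $W$ minimize $q_{ig}\cdot y(t)$ on day $t$, so (\ref{restore}) yields
\[
\|y(t+1)\|_2^2\le\|y(t)\|_2^2-c_*\|y(t)\|_*+PN^2 .
\]
The steps of $y(t)$ are bounded and $y(0)=0$. Hence $y(t)$ stays in a bounded set that does not depend on $\Lambda$. For a consumer in $W_0\setminus\Gamma(B)$ we have $U_{ig}(t)-U_{ig}(0)=-q_{ig}\cdot y(t)/(NP)$. If $\Lambda$ is large enough, such a consumer never switches.
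\end{proof}

\section{Exact efficiency and comparison with mean-field theory}

We can now locate the transition to $H=0$. Put
\[
n_*=\max\Big\{n_c,\ \frac{\ln P}{Id}\Big\},\qquad
\pi_0=\Prob\big({\rm Bin}(N,1-(1-p)^S)<L\big).
\]

\begin{corollary}\label{thr}
Fix $S\ge2$, $\kappa\in\mathbb R$ and $0<\eps\le1/4$. There is $\lambda_0$ such that the following hold whenever $1\le d\le P/2$, $\lambda\ge\lambda_0$ and $n\ge\eps$.
\begin{itemize}
\item[(a)] Whp, $H=0$ if $n\ge(1+\eps)n_*$, and $H>0$ if $n\le(1-\eps)n_*$.
\item[(b)] If $n\ge n_c+\eps$, then whp the economy is efficient if and only if no seller is starved. In particular $\Prob(H=0)=(1-\pi_0)^P+o(1)$.
\item[(c)] If $n_c+\eps\le n\le(1-\eps)\ln P/(Id)$, then whp the fraction of sellers with $\avg{\ell^\mu}\ne L$ lies between $e^{-(1+\eps)I\lambda}$ and $e^{-(1-\eps)I\lambda}$.
\end{itemize}
\end{corollary}

\begin{proof}
The number of starved sellers is binomial with parameters $P$ and $\pi_0$. If $p$ is bounded below, it is zero whp. If $p\to0$ and $\lambda_0$ is large, Chernoff's bound and Stirling's formula give
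\[
e^{-(1+\eps/2)I\lambda}\le\pi_0\le e^{-(1-\eps/2)I\lambda}.
\]
Hence whp no seller is starved if $I\lambda\ge(1+\eps)\ln P$. If $I\lambda\le(1-\eps)\ln P$, then $P\pi_0\to\infty$ and whp there are $(1+o(1))P\pi_0$ starved sellers. Together with Theorem \ref{main}(b), this proves (c).

If $I\lambda\ge\frac34\ln P$, the bound on the number of exceptions in Theorem \ref{main}(b) is less than one, so (\ref{law}) holds for every seller. Otherwise there is whp a starved seller, and $H>0$. This proves (b).

Part (a) follows from (b), the above estimates and Theorem \ref{main}(a), each applied with a sufficiently small parameter in place of $\eps$.
\end{proof}

Let us compare these results with \cite{DM}, where $S=2$ and $\kappa=0$. The minimizer in (\ref{h}) is then $X=\frac12(1+m,1-m)$. Here $m$ is a centered Gaussian of variance $n(1+c)$ clipped to $[-1,1]$, and $c=\E m^2$ now denotes the persistent correlation. Let $\bar\phi=\Prob(|m|<1)$ be the fraction of fickle consumers in the mean-field theory. Gaussian integration by parts gives
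\[
h=\sqrt{\frac{1+c}2}\,\big(1-n\bar\phi\big).
\]
The equation for the susceptibility $\chi$ in \cite{DM} amounts to $[1+q(1-q)\chi]^{-1}=1-n\bar\phi$. The estimate of $H$ given there is therefore $q(1-q)h^2$. By Theorem \ref{main}(a), this is the exact limit of $NH$ for fixed $q$ and $n<n_c$. The critical condition is $n\bar\phi=1$, which gives $n_c=2.9638\ldots$. Eq.~(\ref{h}) also shows that $n_c$ cannot increase with $S$, in agreement with the simulations of \cite{DM}.

Corollary \ref{thr} shows how far the independence of bundle size extends. For $S=2$ and $\kappa=0$, the two terms in $n_*$ cross at
\[
d=\frac{\ln P}{(1-\ln2)\,n_c}\approx1.1\ln P .
\]
For larger bundles, efficiency sets in at the mean-field point. For smaller ones, the interval $n_c<n<n_*$ is a phase that mean-field theory does not show. In it, almost every seller charges the same average price and the initial conditions are remembered, as in the efficient phase of \cite{DM}. Yet $H>0$, and an outside observer can still find sellers who are permanently cheap. For $d=a\ln P$ there are $P^{1-Ian+o(1)}$ of them. For fixed $n$ and large fixed $d$ they form a positive fraction of the market.

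\section{Conclusions}

With small bundles, the leveling of prices by adaptive consumers meets two separate obstacles. The first is collective and is removed at the mean-field critical point. The second is the presence of individual sellers with too few customers. We have proved that, at large mean load, these are the only obstacles, and that the second remains confined to a small set of sellers.

Some questions are left open. The constant $\lambda_0$ is not explicit. For fixed $d$ we locate the onset of the one-price phase only within a window around $n_c$, which shrinks as $d$ grows, and we do not know whether the change inside this window is discontinuous. Our results also concern time-averaged loads, and do not determine the daily fluctuations. It would be interesting to learn whether the large fluctuations found in \cite{DM} appear together with the memory at $n_c$, and so before the economy has become efficient.

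\end{document}
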